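\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}\newcommand{\Z}{\mathbb{Z}}\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}\newcommand{\poly}{\mathrm{poly}}
\newcommand{\softmax}{\mathsf{softmax}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\Th}{\boldsymbol{\Theta}}
\newcommand{\calD}{\mathcal{D}}\newcommand{\calH}{\mathcal{H}}

\title{Exactly learning a quantized multi-head attention layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

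\begin{abstract}
An attention layer with $m$ heads sends a sequence $\bX$ of $k$ tokens in $\R^d$ to
\[
F(\bX)=\sum_{i=1}^m \softmax(\bX\Th_i\bX^\top)\bX\bW_i\,.
\]
We ask how hard it is to learn $F$ from noiseless random examples when the weights are \emph{quantized}: they are fractions whose numerators and common denominator are at most $B$. The results of Chen and Li miss this case on both sides. Their algorithm needs the weights to be far from a lattice, and their hard instances cannot be quantized. For uniform Boolean tokens we prove the following.
\begin{itemize}
\item \emph{Every} quantized layer with $k\ge 4m$ can be learned with \emph{zero error} in time $d^{O(m)}\poly(k,B)$. No non-degeneracy is needed.
\item If the key matrix has full column rank and $k\ge 8$, the time drops to $\poly(d,k,m,B)$, whatever the query, value and output matrices are.
\item In the worst case, integer weights remain hard at every sequence length. Statistical query algorithms have cost $d^{\Omega(m^{1/3}/(\log m\log k))}$, and polynomial time is impossible under learning with rounding.
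\end{itemize}
The algorithm extends to any distribution on bounded integer tokens that does not concentrate on a hyperplane. It uses the transcendence of $e$: lattice reduction turns polynomially many digits of one output into the output of the layer at \emph{every temperature}. In this generality, polynomially many digits are necessary under learning with rounding, even for one head.
\end{abstract}

\section{Introduction}

Chen and Li~\cite{CL} began the study of learning a softmax attention layer from random examples. For tokens drawn uniformly from $\{\pm1\}^d$, they learn non-degenerate layers to small error in time $(dk)^{O(m^3)}$. They also construct degenerate layers on two tokens that are hard to learn.

One of their conditions, \emph{non-arithmeticity}, requires products of terms $|\cos(\lambda_i\langle x,(\Th_i)_{:j}\rangle)|$ to be small over a wide range of frequencies $\lambda$. If all weights are multiples of $1/q$, every such term equals $1$ at $\lambda_i=2\pi q$. So the condition excludes the low-bit formats in which weights are commonly stored. Their lower bound does not reach these formats either, because it uses layers whose outputs lie exactly in $\{0,\pm1\}$, and a quantized layer with rational outputs must be linear (Remark~\ref{rem:rational}). This leaves a basic question.
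\begin{center}
\emph{Does arithmetic structure in the weights make an attention layer harder to learn, or easier?}
\end{center}

\paragraph{Problem specification.} Let $d,k\ge2$ and $\Th_i,\bW_i\in\R^{d\times d}$, and define $F$ as in the abstract, with the softmax taken along rows. We call $F$ \emph{$B$-quantized} if, for a known integer $1\le q\le B$, all entries of $q\Th_i$ and $q\bW_i$ lie in $\{-B,\ldots,B\}$. The rows $x_1,\ldots,x_k$ of $\bX$ are drawn independently from a distribution $\calD$ on $\{-B,\ldots,B\}^d$. We call $\calD$ \emph{$\gamma$-spread} if every affine hyperplane has mass at most $1-\gamma$. The uniform distribution on the cube is $\frac12$-spread.

As in~\cite{CL}, examples $(\bX,F(\bX))$ are noiseless. The learner may read labels to any precision and pays for each bit it reads. All running times count bit operations.

\begin{definition}
For a token $x$ and $u\in\R^d$, let $\bW_{x,u}$ be the sum of the $\bW_i$ over the heads with $\Th_i^\top x=u$. The \emph{head list} of $x$ is $\calH(x)=\{(u,\bW_{x,u}):\bW_{x,u}\neq0\}$.

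The \emph{interpolation degree} of a finite set $U\subset\R^d$ is the least $\rho$ such that every function on $U$ is the restriction of a polynomial of degree at most $\rho$. We write $\rho(x)$ for the interpolation degree of $\{\Th_1^\top x,\ldots,\Th_m^\top x\}$.
\end{definition}

The head list determines the output at any position holding $x$, in any sequence of any length: that row equals $\sum_{(u,\bW)\in\calH(x)}\softmax(\bX u)^\top\bX\bW$. Products of affine functions show that $\rho(x)\le m-1$ always. Affinely independent sets have interpolation degree at most $1$.

\begin{theorem}\label{thm:main}
Let $F$ be $B$-quantized, let $\calD$ be $\gamma$-spread, and let $\rho\ge0$ be an integer with $k\ge4\rho+4$. There is an algorithm that draws $N=(d/\gamma)^{O(\rho+1)}\log(2/\delta)/\varepsilon$ examples, reads $\poly(d,m,B,\log k)$ bits of each label, and runs in time $\poly(N,k,m,B)$. It outputs a program $\widehat\calH$, with the same time bound, such that with probability at least $1-\delta$,
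\[
\Pr_{x\sim\calD}\bigl[\rho(x)\le\rho\ \text{ and }\ \widehat\calH(x)\ne\calH(x)\bigr]\le\varepsilon\,.
\]
If $\calD$ is uniform on $\{\pm1\}^d$, then $N=d^{O(\rho+1)}\log(2/\delta)$ examples achieve $\varepsilon=0$.
\end{theorem}

In the usual parametrization $\Th_i=\mathbf{Q}_i\bK_i^\top$, the vector $\Th_i^\top x$ lies in the column space of $\bK_i$. If the key matrix $\bK=(\bK_1\mid\cdots\mid\bK_m)$ has full column rank, the nonzero vectors $\Th_i^\top x$ are linearly independent, so $\rho(x)\le1$ for all $x$. Taking $\rho=m-1$ and $\rho=1$ gives the two parts of the next statement.

\begin{corollary}\label{cor:cube}
From uniform Boolean examples of a $B$-quantized layer $F$, one can find with probability $0.99$ a program that agrees with $F$ on every Boolean sequence of every length, in time
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $d^{O(m)}\poly(k,B)$, if $k\ge4m$;
\item $\poly(d,k,m,B)$, if $k\ge8$ and $\bK$ has full column rank.
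\end{enumerate}
\end{corollary}

The algorithm of~\cite{CL} also assumes $m\lesssim k$. Part (a) needs none of its conditions on incoherence, effective rank, trace or relative norms, and no upper bound on $k$ or $m$. It lowers the exponent from $O(m^3)$ to $O(m)$. It also has no error floor; Chen and Li ask whether arbitrarily small error is possible for discrete tokens.

The hypothesis in Corollary~\ref{cor:cube} is a program and need not be a layer. Under a mild further condition we recover the weights.

\begin{theorem}\label{thm:param}
Let $F$ be $B$-quantized, let $\calD$ be $\gamma$-spread, and let $k\ge8$. Suppose the $\Th_i$ are nonzero and the $\bW_i$ are nonzero and distinct. Suppose also that, except with probability $\gamma/(10^4d)$ over $x\sim\calD$, the nonzero vectors in the list $\Th_1^\top x,\ldots,\Th_m^\top x$ are linearly independent. Then with probability $0.9$ one can recover $\{(\Th_i,\bW_i)\}_{i=1}^m$ exactly in time $\poly(d,k,m,B,1/\gamma)$.
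\end{theorem}

On the cube, these conditions on the weights follow from the norm, incoherence and effective rank assumptions of~\cite{CL} (Remark~\ref{rem:CL}). So for quantized layers the dependence on $m$ in their regime is polynomial.

\paragraph{Dependence on the number of heads.} One might now hope that quantization removes all hardness. It does not.

\begin{theorem}[Informal, see Theorem~\ref{thm:lbd}]
For uniform Boolean tokens, exact labels, and integer weights of size $\poly(m)\log k$, statistical query (SQ) learning has cost $d^{\Omega(m^{1/3}/(\log m\log k))}$. Under the learning with rounding (LWR) assumption, there is no polynomial-time learner.
\end{theorem}

These lower bounds apply to the same class as Corollary~\ref{cor:cube}(a). The lower bounds of~\cite{CL} have a better SQ exponent, $\Omega(m)$, but they concern $k=2$ and unquantized weights, and their cryptographic bound assumes a version of LWR with secret leakage.

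\paragraph{Dependence on the precision of labels.} Our algorithm reads far more digits than floating-point hardware produces, so it is not an attack on deployed models. For general spread distributions this cost is inherent. Theorem~\ref{thm:lbd} shows that one head is hard to learn from labels rounded to $(dkB)^{1/6}$ bits, although Theorem~\ref{thm:param} learns it from a larger polynomial number of bits.

\paragraph{Future directions.} We do not close the gap between the exponents $m^{1/3}$ and $m$. For $k<4m$ our general bound is polynomial for each fixed $m$, but with a poor exponent (Remark~\ref{rem:short}). Deeper networks need a new idea, since the inputs to the second layer do not lie on a lattice.

\subsection{Related work}

\paragraph{Learning attention.} The closest work is~\cite{CL}. Yau et al.~\cite{Yau} learn \emph{linear} attention in polynomial time. With chosen real-valued queries, Bhattamishra et al.~\cite{BSHK} recover one softmax head, and Kim and Kim~\cite{KK} recover any number of heads from exact outputs. The latter vary the multiplicity of a token and interpolate the resulting rational function. We cannot choose inputs, and our rational function has a different variable, the exponential of the inverse temperature. We know of no earlier guarantee for random examples that avoids non-degeneracy assumptions and allows polynomially large weights, even for one quantized head.

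\paragraph{Lattice methods.} Reconstructing an algebraic object from digits by lattice reduction goes back to Kannan, Lenstra and Lov\'asz~\cite{KLL}, and Lemma~\ref{lem:decode} follows their scheme. Lattice reduction solves noiseless versions of several hard estimation problems, including regression with discrete coefficients~\cite{GZ} and learning a periodic neuron~\cite{SZB}. There, randomness in the inputs rules out spurious short vectors. Here a transcendence measure does so, for every input. Our last phase is an instance of the multivariate Prony method with multiplicities~\cite{Mou}.

\paragraph{Hardness with exact labels.} The use of LWR for noiseless networks is taken from~\cite{CGKM,CL}. Our gadget starts from lattice sets with equal X-rays, known in discrete tomography as switching components. Their description by polynomials appears in~\cite{HT}. Alpers and Larman~\cite{AL} obtain nearly cubic size by the pigeonhole argument that we use.

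\section{Overview of techniques}\label{sec:overview}

Fix an output column $c$; the columns are treated separately. Define the integer vectors $u_i(x)=q\Th_i^\top x$ and $w_i=q\bW_ie_c$. The gradient of $\Psi_\bX(u)=\log\sum_je^{\langle u,x_j\rangle}$ is a softmax average of the tokens. Hence $q\,F(\bX)_{1c}=y_\bX(1/q)$, where
\[
y_\bX(\beta)=\sum_{i=1}^m\bigl\langle w_i,\nabla\Psi_\bX(\beta u_i(x_1))\bigr\rangle
\]
is the output at inverse temperature $\beta$. The algorithm has three phases.

\begin{enumerate}[label=(\Roman*)]
\item \textbf{Decoding a label.} The curve $y_\bX$ is a rational function of $e^\beta$ with integer coefficients. Since $e^{1/q}$ is transcendental, the one value that we observe determines the curve. Lattice reduction finds it efficiently.

\item \textbf{Learning the moments of the heads.} We can now work near $\beta=0$, even if the true layer is close to hard attention. Let $\Psi_{\bX,s}$ be the homogeneous part of degree $s$ in the Taylor series of $\Psi_\bX$. Then
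\begin{equation}\label{eq:taylor}
y_\bX(\beta)=\sum_{s\ge1}\beta^{s-1}\Lambda_{x_1}(\Psi_{\bX,s})\,,\qquad\text{where}\quad\Lambda_x(f)=\sum_{i=1}^m\bigl\langle w_i,\nabla f(u_i(x))\bigr\rangle\,.
\end{equation}
For a monomial $u^\alpha$ of degree $s$, the moment $\Lambda_x(u^\alpha)$ is a homogeneous polynomial of degree $s-1$ in $x$. Each example therefore gives a linear equation in the coefficients of these polynomials. An inclusion--exclusion identity shows that random examples give enough equations when $s<k$.

\item \textbf{Extracting the heads.} The functional $\Lambda_x$ is a sum of directional derivatives at the points $u_i(x)$. We read these points off the eigenvalues of a pencil of moment matrices.
\end{enumerate}

\subsection{Lower bound construction}

Phase (I) shows that a quantized hard instance must hide its secret at all temperatures at once. Interpolating with one fixed activation, as in~\cite{CL}, does not achieve this. We instead find small integers $c_{a,b}$ and $D_b$ such that
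\[
\sum_{a,b}c_{a,b}\,\psi(at+b)=h(t)\sum_bD_b\,\psi(b)\qquad(t=0,\ldots,n)
\]
for a prescribed $h$ and \emph{every} function $\psi$. In our layers, the temperature and the other tokens affect only $\psi$. The label is then $h(t)$ times a factor that does not involve the secret.

\paragraph{Roadmap.} Section~\ref{sec:prelim} collects tools. Sections~\ref{sec:decode}--\ref{sec:prony} treat the three phases, and Section~\ref{sec:together} combines them. Section~\ref{sec:lbd} proves the lower bounds.

\section{Technical preliminaries}\label{sec:prelim}

For a polynomial $A$, let $\|A\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

\subsection{Transcendence and lattice reduction}

\begin{theorem}[{\cite[Theorem 4]{NW}}]\label{thm:NW}
Let $n\ge1$ and $L\ge3$. If $A\in\Z[T]$ is nonzero, $\deg A\le n$ and $\|A\|_1\le L$, then $|A(e)|\ge\exp(-1.3\cdot10^5\,n^2(\log L+n))$.
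\end{theorem}

\begin{corollary}\label{cor:trans}
Under the same hypotheses, $|A(e^{1/q})|\ge\exp(-O(qn^2(\log L+n)))$ for every integer $q\ge1$.
\end{corollary}

\begin{proof}
The product $\prod_{\zeta^q=1}A(\zeta T)$ has integer coefficients and is invariant under $T\mapsto\zeta T$. So it equals $\tilde A(T^q)$ for a nonzero $\tilde A\in\Z[T]$ with $\deg\tilde A\le n$ and $\|\tilde A\|_1\le L^q$. Apply Theorem~\ref{thm:NW} to $\tilde A$. At $T=e^{1/q}$, each factor with $\zeta\ne1$ has modulus at most $Le^n$.
\end{proof}

\begin{theorem}[\cite{LLL}]\label{thm:LLL}
Given a basis of an integer lattice of rank $r$, one can find in polynomial time a nonzero vector at most $2^{(r-1)/2}$ times as long as a shortest one. Polynomials in $\Q[T]$ can be factored in polynomial time.
\end{theorem}

\subsection{Exact linear regression}

The following is standard.

\begin{lemma}\label{lem:regress}
Let $\phi$ be a random vector in $\R^p$, and draw $O((p+\log(1/\delta))/\eta)$ independent copies. With probability at least $1-\delta$, any two linear functions that agree on these copies agree on $\phi$ with probability at least $1-\eta$.
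\end{lemma}

\begin{proof}
Let $V$ be the span of the copies seen so far. While $\Pr[\phi\notin V]>\eta$, each new copy increases $\dim V$ with probability more than $\eta$. There can be at most $p$ increases. By a Chernoff bound, the final $V$ satisfies $\Pr[\phi\notin V]\le\eta$ with probability at least $1-\delta$.
\end{proof}

\section{Decoding a label}\label{sec:decode}

In this section we show that one label reveals the output at all temperatures.

\begin{lemma}\label{lem:decode}
Let $F$ be $B$-quantized and $\bX\in\{-B,\ldots,B\}^{k\times d}$. From $\poly(d,m,B,\log k)$ bits of $F(\bX)_{1c}$, one can compute in polynomial time the function $R\in\Q(T)$ with $y_\bX(\beta)=R(e^\beta)$. In particular, one can compute the rational number $\Lambda_{x_1}(\Psi_{\bX,s})$ in time $\poly(d,m,B,\log k,s)$.
\end{lemma}

\begin{proof}
Writing $u_i=u_i(x_1)$, we have
\begin{equation}\label{eq:R}
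R(T)=\sum_{i=1}^m\frac{\sum_j\langle w_i,x_j\rangle\,T^{\langle u_i,x_j\rangle}}{\sum_jT^{\langle u_i,x_j\rangle}}\,.
\end{equation}
Here $|\langle u_i,x_j\rangle|\le d^2B^3$ and $|\langle w_i,x_j\rangle|\le dB^2$. So $R=P/Q$ for integer polynomials of degree at most $n=2md^2B^3$, with $Q(1)=k^m$ and $\|P\|_1+\|Q\|_1\le L=2mdB^2k^m$.

Let $\theta=e^{1/q}$ and $y=R(\theta)=qF(\bX)_{1c}$. Put
\[
\xi=(1,\theta,\ldots,\theta^n,-y,-y\theta,\ldots,-y\theta^n)\in\R^{2n+2}.
\]
For a large integer $\Gamma$, compute an integer vector $a$ with $\|a-\Gamma\xi\|_\infty\le1$. This uses $O(\log\Gamma+n)$ bits of the label. Consider the lattice $\{(v,\langle a,v\rangle):v\in\Z^{2n+2}\}$. The coefficient vector $v$ of $(P,Q)$ satisfies $\langle\xi,v\rangle=0$. Hence $|\langle a,v\rangle|\le L$, and the lattice has a nonzero vector of length at most $2L$.

Theorem~\ref{thm:LLL} gives a nonzero $v'$ with $\|v'\|_1+|\langle a,v'\rangle|\le M=(2n+3)2^{n+2}L$. View $v'$ as a pair of polynomials $(P',Q')$. Then $|P'(\theta)-yQ'(\theta)|=|\langle\xi,v'\rangle|\le M/\Gamma$. The integer polynomial $A=P'Q-PQ'$ has degree at most $2n$, satisfies $\|A\|_1\le ML$, and
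\[
|A(\theta)|=|Q(\theta)|\,|P'(\theta)-yQ'(\theta)|\le Le^nM/\Gamma\,.
\]
Since $M$ does not depend on $\Gamma$, Corollary~\ref{cor:trans} forces $A=0$ once $\log\Gamma$ is a large enough polynomial in $q,n,\log L$. If $Q'$ were zero then $P'$ would be zero too, contradicting $v'\neq0$. So $R=P'/Q'$.

In lowest terms the denominator of $R$ divides $Q$, so it does not vanish at $1$. Dividing power series gives the Taylor coefficients of $R(e^\beta)$ at $0$, which are the numbers in~\eqref{eq:taylor}.
\end{proof}

\begin{remark}\label{rem:rational}
If $F(\bX)_{1c}$ is rational, then $R$ is constant because $\theta$ is transcendental. Evaluating~\eqref{eq:R} at $T=1$ gives $F(\bX)_{1c}=\frac1k\sum_jx_j^\top(\sum_i\bW_i)e_c$. So a quantized layer with rational outputs is a linear function of the mean token.
\end{remark}

\section{Learning the moments of the heads}\label{sec:moments}

Fix $1\le s\le k-1$. We choose homogeneous polynomials $x\mapsto\widehat\Lambda_x(u^\alpha)$ of degree $s-1$, one for each monomial $u^\alpha$ of degree $s$, and extend $\widehat\Lambda_x$ linearly. We require that
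\begin{equation}\label{eq:system}
\widehat\Lambda_{x_1}(\Psi_{\bX,s})=\Lambda_{x_1}(\Psi_{\bX,s})\qquad\text{for every example }\bX\,.
\end{equation}
This is a linear system in at most $d^{2s}$ unknowns, and $\Lambda$ is a solution. Lemma~\ref{lem:decode} supplies the right-hand sides. The coefficients of $\Psi_{\bX,s}$ are rational, and the formal logarithm of $\frac1k\sum_je^{\langle u,x_j\rangle}$ gives them in time $d^{O(s)}\poly(k,\log B)$.

The main claim of this section is that any solution is correct on \emph{all} forms of degree $s$, for most tokens $x$.

\begin{lemma}\label{lem:moments}
Let $\calD$ be $\gamma$-spread, and draw $O((2/\gamma)^s(d^{2s}+\log(1/\delta))/\varepsilon)$ examples. With probability at least $1-\delta$, every solution of~\eqref{eq:system} satisfies
\[
\Pr_{x\sim\calD}\bigl[\widehat\Lambda_x\ne\Lambda_x\text{ on forms of degree }s\bigr]\le\varepsilon\,.
\]
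\end{lemma}

The proof uses the following identity.

\begin{lemma}\label{lem:hybrid}
Fix tokens $a_l^0,a_l^1$ for $l=1,\ldots,s$. For $\omega\in\{0,1\}^s$, let $\bX^\omega$ have the token $a_l^{\omega_l}$ in position $l+1$, with the other $k-s$ tokens not depending on $\omega$. Then
\[
\sum_{\omega}(-1)^{s-|\omega|}\,\Psi_{\bX^\omega,s}(u)=\frac{(-1)^{s-1}(s-1)!}{k^s}\prod_{l=1}^s\langle u,a_l^1-a_l^0\rangle\,.
\]
\end{lemma}

\begin{proof}
As a power series in $u$,
\[
\Psi_\bX(u)=\log k+\sum_{n\ge1}\frac{(-1)^{n-1}}{nk^n}\sum_{j_1,\ldots,j_n}\ \prod_{l=1}^n\bigl(e^{\langle u,x_{j_l}\rangle}-1\bigr)\,.
\]
Terms with $n>s$ do not contribute in degree $s$. The alternating sum over $\omega$ removes each term in which one of the positions $2,\ldots,s+1$ does not occur. What remains are the $s!$ terms in which $n=s$ and $(j_1,\ldots,j_s)$ is an ordering of these positions. After summing over $\omega$, each equals $\frac{(-1)^{s-1}}{sk^s}\prod_l(e^{\langle u,a_l^1\rangle}-e^{\langle u,a_l^0\rangle})$. Now take the part of degree $s$.
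\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Let $\Delta_x=\widehat\Lambda_x-\Lambda_x$, restricted to forms of degree $s$. By Lemma~\ref{lem:regress}, we may assume that
\begin{equation}\label{eq:gen}
\Pr_\bX[\Delta_{x_1}(\Psi_{\bX,s})\ne0]\le\varepsilon(\gamma/2)^s.
\end{equation}
Fix $x$ with $\Delta_x\ne0$. Products of linear forms span the forms of degree $s$, so the multilinear form $\Phi(b_1,\ldots,b_s)=\Delta_x(\prod_l\langle u,b_l\rangle)$ is nonzero.

In Lemma~\ref{lem:hybrid}, let the first token be $x$, draw all other tokens independently from $\calD$, and set $b_l=a_l^1-a_l^0$. Substitute $b_1,b_2,\ldots$ into $\Phi$ one at a time. If the form is nonzero before step $l$, the values of $b_l$ that make it zero form a proper subspace. Conditionally on $a_l^0$, the vector $b_l$ avoids this subspace with probability at least $\gamma$. Hence $\Phi(b_1,\ldots,b_s)\ne0$ with probability at least $\gamma^s$.

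On this event, Lemma~\ref{lem:hybrid} gives $\Delta_x(\Psi_{\bX^\omega,s})\ne0$ for some $\omega$. Each of the $2^s$ sequences $\bX^\omega$ is distributed as $\bX$ given $x_1=x$. By a union bound, $\Pr[\Delta_x(\Psi_{\bX,s})\ne0\mid x_1=x]\ge(\gamma/2)^s$. Comparing with~\eqref{eq:gen} gives $\Pr[\Delta_x\neq0]\le\varepsilon$.
\end{proof}

\section{Extracting the heads from the moments}\label{sec:prony}

We now recover the head list from $\Lambda_x$. The method is Prony's (see~\cite{Mou}). We include a proof in order to track the degree and the bit complexity.

\begin{lemma}\label{lem:prony}
Let $U\subseteq\{-H,\ldots,H\}^d$ have interpolation degree at most $\rho$, and let $\Lambda(f)=\sum_{v\in U}\langle w_v,\nabla f(v)\rangle$ for nonzero $w_v\in\Z^d$. Given $H$ and the values of $\Lambda$ on all monomials of degree at most $4\rho+3$, one can compute $U$ and the $w_v$ in time polynomial in the length of the input.
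\end{lemma}

\begin{proof}
Let $\mathcal P$ be the space of rational polynomials of degree at most $2\rho+1$, with its monomial basis. Define $E:\mathcal P\to\Q^{2|U|}$ by $Ef=(f(v),\langle w_v,\nabla f(v)\rangle)_{v\in U}$.

We claim that $E$ is onto. Let $p_v$ have degree at most $\rho$, equal $1$ at $v$, and vanish on the rest of $U$. For affine $g$, the polynomial $p_v^2g$ has zero value and gradient on $U\setminus\{v\}$. Its value and gradient at $v$ can be set arbitrarily by the choice of $g$. Since $w_v\ne0$, the claim follows.

Let $\ell(u)=\sum_{a=1}^d(2H+1)^{a-1}u_a$. From the input we form the matrices $M_0=(\Lambda(fg))$ and $M_1=(\Lambda(\ell fg))$, indexed by monomials $f,g\in\mathcal P$. By the product rule, $M_0=E^\top J_0E$ and $M_1=E^\top J_1E$. Here $J_0$ and $J_1$ are block diagonal, and their blocks at $v$ are
\[
\begin{pmatrix}0&1\\1&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\ell(w_v)&\ell(v)\\\ell(v)&0\end{pmatrix}.
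\]
Let $I$ index a maximal linearly independent set of columns of $M_0$. As $E^\top J_0$ is injective, the columns of $E$ indexed by $I$ form an invertible matrix $E_I$. Therefore
\[
\det\bigl((\lambda M_0-M_1)_{I,I}\bigr)=(-1)^{|U|}\det(E_I)^2\prod_{v\in U}(\lambda-\ell(v))^2.
\]
Factoring this polynomial gives the integers $\ell(v)$. Their balanced digits in base $2H+1$ are the coordinates of $v$. Finally, compute $p_v$ by linear algebra and use $(w_v)_a=\Lambda(p_v^2\cdot(u_a-v_a))$.
\end{proof}

\section{Combining the phases}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $s_*=4\rho+3\le k-1$. Solve~\eqref{eq:system} for every $s\le s_*$ and every column $c$, and set $\widehat\Lambda_x(1)=0$. Apply Lemma~\ref{lem:moments} with $\varepsilon/(ds_*)$ and $\delta/(ds_*)$. Call $x$ \emph{good} if $\widehat\Lambda_x=\Lambda_x$ in all degrees up to $s_*$ and for all columns. With probability at least $1-\delta$, the good tokens have mass at least $1-\varepsilon$.

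On input $x$, the program applies Lemma~\ref{lem:prony} with $H=dB^2$ to $\widehat\Lambda_x$, once per column, and aborts if a step fails. Suppose $x$ is good and $\rho(x)\le\rho$. Merge the equal points $u_i(x)$ and drop those whose total vector is zero. This puts $\Lambda_x$ in the form required by Lemma~\ref{lem:prony}, since scaling and passing to a subset do not increase interpolation degree. For column $c$ we obtain all pairs $(qu,\,q\bW_{x,u}e_c)$ with $\bW_{x,u}e_c\ne0$. Together these give $\calH(x)$. The stated resource bounds follow from the three phases.

For the cube, take $\varepsilon=2^{-s_*}$. Each difference $\widehat\Lambda_x(u^\alpha)-\Lambda_x(u^\alpha)$ is a polynomial in $x$ of degree less than $s_*$. Such a polynomial either vanishes on the cube or is nonzero on at least a $2^{1-s_*}$ fraction of it. So every Boolean token is good.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:param}]
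Apply Theorem~\ref{thm:main} with $\rho=1$, $\delta=0.01$ and $\varepsilon=\gamma/(10^4d)$. Then draw $\lceil50d/\gamma\rceil$ fresh tokens. The expected number of draws needed to span $\R^d$ is at most $d/\gamma$, so these tokens span with probability at least $0.98$. By a union bound, with overall probability at least $0.9$ they also all satisfy the independence condition and $\widehat\calH(x)=\calH(x)$.

For each such token, the pairs in $\calH(x)$ with $u\ne0$ are exactly the pairs $(\Th_i^\top x,\bW_i)$ with $\Th_i^\top x\neq0$. Every $\bW_i$ occurs in this way for some token, since $\Th_i\ne0$ and the tokens span. The $\bW_i$ are distinct, so they match the heads across tokens. If $\bW_i$ does not occur with a nonzero $u$ for a token $x$, then $\Th_i^\top x=0$. We thus know each $\Th_i^\top$ on a spanning set.
\end{proof}

\begin{remark}\label{rem:CL}
Let $A_i=\Th_i/\|\Th_i\|_F$. The assumptions of~\cite{CL} imply $|\langle A_i,A_j\rangle|\le1/(4m)$ for $i\neq j$, and $\|A_i\|_{\mathsf{op}}^2\le1/r$ with $r\gg m^2\log(dm)$. Then $A_iA_j^\top$ has Frobenius norm at most $r^{-1/2}$ and operator norm at most $1/r$. Let $x$ be uniform on the cube. By the Hanson--Wright inequality, all the numbers $x^\top A_iA_j^\top x$ are within $1/(4m)$ of their means, except with probability $2m^2e^{-\Omega(r/m^2)}$. On this event the Gram matrix of the $A_i^\top x$ is strictly diagonally dominant, so these vectors are independent. The $\bW_i$ in~\cite{CL} are nonzero and incoherent, hence distinct.
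\end{remark}

\begin{remark}[Short sequences]\label{rem:short}
The difference of two curves of the form~\eqref{eq:R} has a numerator that is a combination of at most $k^{2m}$ exponentials in $\beta$. By a Vandermonde determinant, the curves are equal if their first $k^{2m}$ Taylor coefficients are. By Lemma~\ref{lem:regress}, solving~\eqref{eq:system} for all $s\le k^{2m}$ predicts these coefficients on most sequences; this step does not use $s<k$. We can then try all $(dB)^{O(mk)}$ values of the integers in~\eqref{eq:R}. For $k<4m$, this yields a hypothesis that is exact with probability $1-\varepsilon$, in time $(dB)^{m^{O(m)}}\poly(1/\varepsilon)$.
\end{remark}

\section{Computational lower bounds}\label{sec:lbd}

In this section, \emph{learning} means finding, with probability $2/3$, an efficiently computable $\widehat F$ with $\E\|\widehat F(\bX)-F(\bX)\|_F^2\le1/10$. A statistical query is a function $\phi(\bX,F(\bX))\in[-1,1]$, whose mean is returned to within a tolerance $\tau$. Queries see all rows of the label.

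\begin{conjecture}[LWR with polynomial modulus~\cite{BPR}]\label{conj:lwr}
There is a power of two $4\le p\le\poly(\ell)$ for which the following holds. Let $\mathbf s\in\Z_p^\ell$ be a uniform secret. No circuits of size $\poly(\ell)$ distinguish samples $(\mathbf a,\lfloor\frac2p\langle\mathbf s,\mathbf a\rangle\rceil\bmod2)$, with $\mathbf a$ uniform in $\Z_p^\ell$, from samples with independent uniform labels, with constant advantage.
\end{conjecture}

We state the assumption for circuits because our gadget comes from the pigeonhole principle, and the reduction receives it as advice.

\begin{theorem}\label{thm:lbd}
Let $\mathcal C$ be the class of layers with at most $m$ heads and integer weights of size $\poly(m)\log k$. In parts 1 and 2, tokens are uniform on $\{\pm1\}^d$ and labels are exact.
\begin{enumerate}
\item Under Conjecture~\ref{conj:lwr}, for any $2\le k\le\poly(d)$, no algorithm learns $\mathcal C$ in time $\poly(d,m)$.
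\item There is a constant $c_0>0$ such that the following holds. If $d\ge m\ge2$ and $r=\lfloor c_0m^{1/3}/(\log m\log k)\rfloor\ge1$, then learning $\mathcal C$ takes $\Omega(\tau^2d^{r/2})$ statistical queries of tolerance $\tau$.
\item Under Conjecture~\ref{conj:lwr}, no algorithm learns one $B$-quantized head under all $\gamma$-spread distributions in time $\poly(d,k,B,1/\gamma)$ from labels rounded to $\lfloor(dkB)^{1/6}\rfloor$ binary places.
\end{enumerate}
\end{theorem}

\subsection{An interpolation for all activations}

\begin{lemma}\label{lem:ghost}
For every $n\ge2$ there are integers $(D_b)_{b\le0}$ with $D_0\ge1$, $\sum_bD_b=0$ and $\sum_b|D_b|\le\poly(n)$, vanishing for $b<-\poly(n)$, with the following property. For every $h:\{0,\ldots,n\}\to\{0,\pm1\}$ there are integers $c_{a,b}$ such that
\[
\sum_{a,b}c_{a,b}\,\psi(at+b)=h(t)\sum_bD_b\,\psi(b)\qquad\text{for all }\psi:\Z\to\R\text{ and }t\in\{0,\ldots,n\}\,.
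\]
The sum on the left has $O(n^3\log^3n)$ terms, each with $|a|,|b|,|c_{a,b}|\le\poly(n)$.
\end{lemma}

\begin{proof}
Choose $J=O(n\log n)$ with $J>2n\log_2(J+1)$. There are $2^{nJ^2}$ polynomials $P(T,Z)$ with $0/1$ coefficients on the monomials $T^bZ^a$, where $0\le a<J$ and $0\le b<nJ$. For $1\le t\le n$, the polynomial $P(T,T^t)$ has degree less than $2nJ$ and coefficients in $\{0,\ldots,J\}$. So the tuple $(P(T,T^t))_{t=1}^n$ takes at most $(J+1)^{2n^2J}<2^{nJ^2}$ values. Subtracting two polynomials with the same tuple gives $G_0\ne0$, with coefficients in $\{0,\pm1\}$, such that $G_0(T,T^t)=0$ for $t=1,\ldots,n$.

We next isolate a single value of $t$. As a polynomial in $Z$ over $\Q(T)$, $G_0$ has fewer than $J$ roots. So the least $t_0\ge1$ with $G_0(T,T^{t_0})\ne0$ satisfies $n<t_0\le J$. Let $\mu$ be the degree of $G_0(T,T^{t_0})$, and define the Laurent polynomial
\[
G(T,Z)=T^{-2\mu}\,G_0(T,T^{t_0}Z)\,G_0(T,T^{t_0}Z^{-1})\,.
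\]
For $0<|t|\le n$, one factor of $G(T,T^t)$ is $G_0(T,T^{t_0-|t|})=0$. Define $\sum_bD_bT^b=G(T,1)$. Its top term has exponent $0$, and $D_0$ is the square of a nonzero integer. Setting $T=1$ in $G(T,T)=0$ gives $\sum_bD_b=0$.

Finally, let
\[
\sum_{a,b}c_{a,b}T^bZ^a=\sum_{t'=0}^nh(t')\,G(T,T^{-t'}Z)\,.
\]
Substituting $Z=T^t$ gives $\sum_{a,b}c_{a,b}T^{at+b}=h(t)\sum_bD_bT^b$. Apply the linear map $T^b\mapsto\psi(b)$ to both sides. The size bounds hold because $\|G\|_1\le(nJ^2)^2$, and because $c_{a,b}\neq0$ implies $|a|<J$ and $|b|\le5J^2$.
\end{proof}

\subsection{Implementing the interpolation with attention}

Write a Boolean token as $x=(\sigma,\xi)$ with $\sigma\in\{\pm1\}$, and let $z=(\mathbf1+\sigma\xi)/2\in\{0,1\}^{d-1}$. For a uniform token, $\sigma$ and $z$ are independent and uniform. In a sequence, let $\kappa_j$ be the number of positions $j'$ with $\sigma_{j'}=\sigma_j$. Note that $\Pr[\kappa_j<k]\ge1/2$.

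\begin{lemma}\label{lem:gadget}
For all $n,k\ge2$ there is a function $A$ on $\{1,\ldots,k\}$, with $A(\kappa)\ge1$ for $\kappa<k$, such that the following holds. Let $v\in\Z_{\ge0}^{d-1}$ with $\|v\|_1\le n$, and let $h:\{0,\ldots,n\}\to\{0,\pm1\}$. Then some layer with $O(n^3\log^3n)$ heads and integer weights of size $\poly(n)\log k$ satisfies
\[
F(\bX)_{j:}=\sigma_j\,A(\kappa_j)\,h(\langle v,z_j\rangle)\,e_1^\top\qquad\text{for all }\bX\in\{\pm1\}^{k\times d}\text{ and all }j\,.
\]
\end{lemma}

\begin{proof}
Let $\lambda$ be a positive integer. For each term of Lemma~\ref{lem:ghost}, use the head
\[
\Th_{a,b}=\lambda\begin{pmatrix}a\|v\|_1+2b+1\\av\end{pmatrix}e_1^\top\,,\qquad\bW_{a,b}=c_{a,b}\,e_1e_1^\top\,.
\]
With $t=\langle v,z_j\rangle$, its logits are $x_j^\top\Th_{a,b}x_{j'}=\sigma_j\sigma_{j'}\lambda(2(at+b)+1)$. So its output in row $j$ is $\sigma_jc_{a,b}\psi_{\kappa_j}(at+b)e_1^\top$, where
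\[
\psi_\kappa(b)=\frac{\kappa e^{\lambda(2b+1)}-(k-\kappa)e^{-\lambda(2b+1)}}{\kappa e^{\lambda(2b+1)}+(k-\kappa)e^{-\lambda(2b+1)}}\,.
\]
Summing over the heads gives the stated formula with $A(\kappa)=\sum_bD_b\psi_\kappa(b)$.

For $\kappa<k$ we have $|\psi_\kappa(b)-\mathrm{sgn}(2b+1)|\le2ke^{-2\lambda}$. Also $\sum_bD_b\,\mathrm{sgn}(2b+1)=2D_0\ge2$. Hence $A(\kappa)\ge1$ for a suitable $\lambda=O(\log(nk))$.
\end{proof}

\subsection{Cryptographic lower bound}

\begin{proof}[Proof of Part 1 of Theorem~\ref{thm:lbd}]
Let $z\in\{0,1\}^{\ell\log_2p}$ list the binary digits of $\mathbf a$. Let $v$ list the corresponding residues $2^b\mathbf s_i\bmod p$, and put $n=p\ell\log_2p\ge\|v\|_1$. The LWR label, written as a sign, is $h(\langle v,z\rangle)$ for a known function $h$.

Take $k$ LWR samples and $k$ fresh signs $\sigma_j$. By Lemma~\ref{lem:gadget}, these produce a uniform example of a layer in $\mathcal C$ with $m=\poly(\ell)$. The function $A$ does not depend on $v$. So with $(D_b)$ as advice, we can compute the label to any requested precision.

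Run the learner on such examples, stopping it at its time bound. Given a fresh $z_1$, complete it to a random $\bX$ conditioned on $\kappa_1<k$, and predict the sign of $\sigma_1\widehat F(\bX)_{11}$. A wrong prediction costs squared error at least $1$. So if the learner succeeds, the prediction is wrong with probability at most $1/5$. If the labels are random, it is wrong with probability $1/2$. Testing on fresh samples distinguishes the two cases.
\end{proof}

\subsection{Statistical query lower bound}

A query that sees many parity labels at once can solve for the secret. We therefore make most rows of the label zero.

\begin{proof}[Proof of Part 2 of Theorem~\ref{thm:lbd}]
Reserve $g=\lceil\log_2k\rceil$ coordinates of $z$, and call a token \emph{active} if they are all zero. For an $r$-subset $S$ of the other coordinates, let $v$ equal $1$ on $S$, equal $r+1$ on the reserved coordinates, and vanish elsewhere. Let $h(t)=(-1)^t$ for $t\le r$ and $h(t)=0$ for $t>r$. Then $h(\langle v,z\rangle)$ is the parity $\chi_S(z)$ on active tokens and is zero on the others.

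Lemma~\ref{lem:gadget} with $n=r+(r+1)g$ gives layers $F_S$, which lie in $\mathcal C$ if $c_0$ is small. Their number is $\binom{d-1-g}{r}\ge d^{r/2}$. They are pairwise orthogonal, and $\E\|F_S\|_F^2\ge k2^{-g}/2>1/4$. So no hypothesis has error at most $1/10$ for two of them.

Define a null distribution by replacing the parities with independent uniform signs $y_j$. For a query $\phi$, let $\Delta_S$ be its mean under $F_S$ minus its null mean. Condition on all reserved coordinates, and suppose $\nu$ tokens are active. Expand the query as $\sum_I\phi_I(\bX)\prod_{j\in I}y_j$ over sets $I$ of active positions, so that $\sum_I\E\phi_I^2\le1$. The conditional difference of means is
\[
\sum_{I\ne\emptyset}\E\Bigl[\phi_I(\bX)\prod_{j\in I}\chi_S(z_j)\Bigr].
\]
For fixed $I\neq\emptyset$, the products are orthonormal as $S$ varies. By the Cauchy--Schwarz and Bessel inequalities, the squares of the conditional differences sum to at most $2^\nu$. By Jensen's inequality,
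\[
\sum_S\Delta_S^2\le\E\,2^\nu=(1+2^{-g})^k\le e\,.
\]
So the null mean is a valid answer for all but $e/\tau^2$ sets $S$. Let the oracle give this answer whenever it is valid. For uniformly random $S$, a learner making $N$ queries then succeeds with probability at most $(eN/\tau^2+1)\,d^{-r/2}$.
\end{proof}

\subsection{Necessity of high precision}

This construction uses the familiar device of looking up a table with keys on a parabola.

\begin{proof}[Proof of Part 3 of Theorem~\ref{thm:lbd}]
Keep $z,v,h,n$ from Part 1. Let $d=\ell\log_2p+4$, $k=2n(n+1)$ and $B=n^2$. With probability $1/2$, a token is a \emph{data token} $(z,1,0,0,0)$ with $z$ uniform. Otherwise it is a \emph{table token} $(\mathbf0,0,2t,1-t^2,h(t))$ with $t$ uniform in $\{0,\ldots,n\}$.

This distribution is $\frac1{2(n+1)}$-spread. Indeed, an affine function that is nonzero on some data token is nonzero on at least half of them. A nonzero affine function that vanishes on all data tokens restricts to a nontrivial combination of $1,t,t^2,h(t)$ on the table tokens. These four functions are independent, because $h$ takes exactly two values and a nonconstant polynomial of degree at most two takes each value at most twice.

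Take one head with $\bW=e_de_1^\top$ and
\[
x^\top\Th x'=n\bigl(\langle v,x_{1:d-4}\rangle\,x'_{d-2}+x_{d-3}\,x'_{d-1}\bigr).
\]
A table token attends uniformly, so its output does not depend on $v$. A data token with $\langle v,z\rangle=t$ gives logit $0$ to data tokens and logit $n(1+t^2-(t-t')^2)$ to the table token $t'$.

All $n+1$ table tokens occur in $\bX$, except with probability $(n+1)e^{-n}$. When they do, the output of the data token is within $2ke^{-n}$ of $h(t)e_1^\top$. For large $n$ we have $2ke^{-n}<2^{-n-1}$ and $(dkB)^{1/6}\le n$, so the rounded output is exactly $h(t)e_1^\top$. Thus LWR samples simulate polynomially many rounded examples up to negligible statistical distance.

A successful learner predicts the label of a fresh data token, placed in the first position, with error at most $1/5+o(1)$. As in Part 1, this contradicts Conjecture~\ref{conj:lwr}.
\end{proof}

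\begin{thebibliography}{CGKM22}\small
\bibitem[AL15]{AL} A.~Alpers and D.~Larman. The smallest sets of points not determined by their X-rays. \emph{Bull. London Math. Soc.}, 2015. arXiv:1406.0781.
\bibitem[BPR12]{BPR} A.~Banerjee, C.~Peikert and A.~Rosen. Pseudorandom functions and lattices. \emph{EUROCRYPT}, 2012.
\bibitem[BSHK26]{BSHK} S.~Bhattamishra, K.~Shah, M.~Hahn and V.~Kanade. Provably learning attention with queries. arXiv:2601.16873.
\bibitem[CGKM22]{CGKM} S.~Chen, A.~Gollakota, A.~Klivans and R.~Meka. Hardness of noise-free learning for two-hidden-layer neural networks. \emph{NeurIPS}, 2022.
\bibitem[CL24]{CL} S.~Chen and Y.~Li. Provably learning a multi-head attention layer. arXiv:2402.04084.
\bibitem[GZ18]{GZ} D.~Gamarnik and I.~Zadik. High dimensional linear regression using lattice basis reduction. \emph{NeurIPS}, 2018.
\bibitem[HT01]{HT} L.~Hajdu and R.~Tijdeman. Algebraic aspects of discrete tomography. \emph{J. Reine Angew. Math.} 534:119--128, 2001.
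\bibitem[KK26]{KK} S.~Kim and I.~Kim. Provably learning multi-head attention with queries. arXiv:2608.03294.
\bibitem[KLL88]{KLL} R.~Kannan, A.~K.~Lenstra and L.~Lov\'asz. Polynomial factorization and nonrandomness of bits of algebraic and some transcendental numbers. \emph{Math. Comp.} 50, 1988.
\bibitem[LLL82]{LLL} A.~K.~Lenstra, H.~W.~Lenstra and L.~Lov\'asz. Factoring polynomials with rational coefficients. \emph{Math. Ann.} 261, 1982.
\bibitem[Mou18]{Mou} B.~Mourrain. Polynomial-exponential decomposition from moments. \emph{Found. Comput. Math.} 18, 2018.
\bibitem[NW96]{NW} Yu.~Nesterenko and M.~Waldschmidt. On the approximation of the values of exponential function and logarithm by algebraic numbers. \emph{Mat. Zapiski} 2:23--42, 1996. arXiv:math/0002047.
\bibitem[SZB21]{SZB} M.~J.~Song, I.~Zadik and J.~Bruna. On the cryptographic hardness of learning single periodic neurons. \emph{NeurIPS}, 2021.
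\bibitem[YAM$^+$24]{Yau} M.~Yau, E.~Aky\"urek, J.~Mao, J.~Tenenbaum, S.~Jegelka and J.~Andreas. Learning linear attention in polynomial time. arXiv:2410.10101.
\end{thebibliography}
\end{document}
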